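# A PENALTY CHARACTERIZATION OF MULTIPLIER-BASED SEQUENTIAL OPTIMALITY CONDITIONS AND THE COST OF COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all first-order sequential conditions that combine a small Lagrangian gradient with an upper semicontinuous test on constraint values and multipliers. It is proved that such a condition holds at all local minimizers of problems with arbitrary closed lower-level sets if and only if it is generated by external penalty functions. For finite tests that are convex in the multiplier and accept the zero multiplier at feasible points, this is equivalent to an invariance property of a differential inclusion. Under an additional Lipschitz assumption, the lower-level sets can be dropped. Every necessary condition of this class is attained by a gradient-type penalty method, given bounded data with bounded Lipschitz derivatives and a feasible start. For equality-constrained problems with at least two constraints, none of these conditions is the strongest. Finally, meeting the complementary approximate KKT test with complementarity tolerance $\varepsilon$ takes $\exp(\Theta(1/\varepsilon))$ evaluations in the worst case over smooth problems with a feasible start, when the other tolerances and the bounds on the data are fixed. The lower bound holds for all randomized methods, with two variables and one constraint.

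**Key words.** nonlinear programming, sequential optimality conditions, stopping criteria, penalty methods, evaluation complexity

**AMS subject classifications.** 90C30, 90C46, 90C60, 49L25

## 1. Introduction.

A nonlinear programming solver stops when the gradient of the Lagrangian is small and the multipliers and constraint values pass some further test. Letting the tolerances tend to zero turns this rule into a sequential condition. The rule is legitimate when every local minimizer satisfies that condition, including minimizers that have no Lagrange multipliers.

The approximate KKT (AKKT) [4] and approximate gradient projection [20] conditions have this property. Andreani, Martínez, and Svaiter [8] strengthened them by asking that each product of a multiplier and a constraint value tend to zero. This is the complementary AKKT (CAKKT) condition. Later work added sign requirements [2], described the limit points of augmented Lagrangian methods [5], and treated conic [3, 6] and geometric [19, 21] constraints.

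There is a limit to what may be asked. Consider the problem

$$\text{Minimize } -x \ \text{ subject to } h(x)=0, \tag{1}$$

where $h(x)=e^{-1/x}$ for $x>0$ and $h(x)=0$ otherwise. The solution is $x^*=0$. The Lagrangian gradient tends to zero only if $\lambda h'(x)\to1$, and $h'=h\log^2h$ for $x>0$. Thus CAKKT accepts the solution, but the test $\lambda h\log^2|h|\to0$ rejects it. We will see that the test $\lambda h\log|h|\to0$ never rejects a local minimizer.

The authors of [8] wanted optimality conditions that are as strong as possible and that come with an algorithm, and they conjectured a link between strength and efficiency. This suggests four questions about the whole class of conditions that test multipliers and constraint values.

1. *Which conditions are necessary?* Necessity is usually proved by a penalty argument. We prove the converse: an upper semicontinuous test that is necessary for problems with arbitrary closed lower-level sets comes from penalty functions (Theorem 3.2). For convex tests with a Lipschitz property, necessity for smooth problems in one variable is already enough (Theorem 4.3).
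2. *Is there a strongest one?* There is none for equality-constrained problems with two or more constraints, even if conditions are compared only on cubic problems (Theorem 5.3).
3. *Which ones can an algorithm attain?* All of them, under standard boundedness and smoothness assumptions and from a feasible start (Theorem 6.1).
4. *At what cost?* For weighted complementarity tests we give upper and lower bounds governed by the same integral (Theorems 7.1 and 7.2). Approximate KKT tests have polynomial complexity bounds [10, 14], but the CAKKT test requires exponentially many evaluations in the worst case.

The closest earlier work appears to be [5], which determines the quality of the limit points of one family of methods. In [7] it is shown that another method, Newton–Lagrange, may fail to generate AKKT sequences. We are not aware of an earlier characterization of all the conditions in a class as wide as ours, or of a superpolynomial evaluation lower bound for CAKKT.

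Several tools are borrowed. Section 3 uses Perron's method for viscosity solutions [16, 18]; the relation between approximate multiplier rules and comparison principles is known from [11]. Section 4 follows the pattern of converse Lyapunov theorems [15, 22] and uses an approximation device from [17]. Hiding a stationary point at the end of a path is an idea used in [12, 24], and our comparison of two runs resembles that of [13].

This paper is organized as follows. Section 2 contains the definitions, and section 3 the characterization. Convex tests are studied in section 4. Section 5 concerns strength, section 6 the algorithm, and section 7 the cost. Section 8 contains the conclusions.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm, and $B(x,\delta)$ is the closed ball.
- If $c:\mathbb R^n\to\mathbb R^m$, then $\nabla c=(\nabla c_1,\dots,\nabla c_m)$.
- $P_X(x)$ is a Euclidean projection of $x$ on $X$, and $a_+=\max\{a,0\}$.
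- $N_X(x)$ is the regular normal cone: the set of $\nu$ such that $\nu^T(y-x)\le o(\|y-x\|)$ for $y\in X$.
- $\partial^+W(u)$ is the set of gradients $\nabla\chi(u)$ of $C^1$ functions $\chi$ such that $W-\chi$ has a local maximum at $u$.

## 2. Preliminaries.

Fix a nonempty closed set $K\subset\mathbb R^m$. We consider the problems

$$\text{Minimize } f(x)\ \text{ subject to } c(x)\in K,\ \ x\in X, \tag{2}$$

where $n$ is arbitrary, $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are $C^1$, and $X\subset\mathbb R^n$ is closed. The set $X$ represents lower-level constraints, which are kept in the subproblems [1, 19]. Ordinary nonlinear programming corresponds to $X=\mathbb R^n$ and

$$K=\{u\mid u_i\le0 \text{ for } i\in I,\ \ u_i=0\text{ for } i\notin I\}. \tag{3}$$

A *residual* is a function $R:\mathbb R^m\times\mathbb R^m\to[0,\infty]$ such that $R(\cdot,\lambda)$ is upper semicontinuous for every $\lambda$. Semicontinuity means that a test passed strictly is still passed after a sufficiently small error in the constraint values.

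A feasible point $x^*$ satisfies the *$R$-condition* if there exist $x^k\in X$, $\lambda^k\in\mathbb R^m$, and $\nu^k\in N_X(x^k)$ such that

$$x^k\to x^*,\qquad \nabla f(x^k)+\nabla c(x^k)\lambda^k+\nu^k\to0,\qquad R(c(x^k),\lambda^k)\to0. \tag{4}$$

By semicontinuity, limiting normals would define the same condition. We say that $R$ is *necessary* if every local minimizer of every problem (2) satisfies the $R$-condition.

For the set (3), the residual $\sum_{i\in I}|\min\{-u_i,\lambda_i\}|$ gives AKKT. We call $\omega:\mathbb R_+\to\mathbb R_+$ a *weight* if it is continuous, is nondecreasing, and vanishes exactly at $0$. Define

$$R_\omega(u,\lambda)=\sum_{i=1}^m\omega(|u_i|)\,|\lambda_i|+\sum_{i\in I}(-\lambda_i)_+ . \tag{5}$$

By [8, Lemma 3.1], the weight $\omega(t)=t$ gives CAKKT. Sign requirements like those of [2] can be expressed by adding a term equal to $|\lambda_i|$ if $\lambda_iu_i\le0$ and to zero otherwise.

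Condition (4) is insensitive to slight rescalings and perturbations of the multiplier. Accordingly, for $\varepsilon\in(0,1)$, let $T_\varepsilon$ be the set of pairs $(u,p)$ for which there exist $\lambda\in\mathbb R^m$ and $t\in\mathbb R$ with

$$\operatorname{dist}(u,K)<\varepsilon,\quad R(u,\lambda)<\varepsilon,\quad |t-1|<\varepsilon,\quad \|p-t\lambda\|<\varepsilon. \tag{6}$$

This set is open.

**LEMMA 2.1.** *Assume that $x^k\in X$, $x^k\to x^*$, $\varepsilon_k\to0$, $(c(x^k),p^k)\in T_{\varepsilon_k}$, $\nu^k\in N_X(x^k)$, and*

$$r^k:=\nabla f(x^k)+\nabla c(x^k)p^k+\nu^k\to0 .$$

*Then $x^*$ is feasible and satisfies the $R$-condition, with the same sequence $\{x^k\}$.*

*Proof.* Feasibility follows from (6). Write $p^k=t_k\lambda^k+e^k$, where $t_k\to1$, $e^k\to0$, and $R(c(x^k),\lambda^k)\to0$. Then $\nu^k/t_k\in N_X(x^k)$ and

$$\nabla f(x^k)+\nabla c(x^k)\lambda^k+\frac{\nu^k}{t_k}=\frac{r^k-\nabla c(x^k)e^k+(t_k-1)\nabla f(x^k)}{t_k}\to0 .\qquad∎$$

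A continuous function $\psi:\mathbb R^m\to\mathbb R_+$ is an *$\varepsilon$-penalty for $R$* if $\psi\le\varepsilon$ on $K$ and there exists $M>0$ with the following property. Whenever $\|u\|\le1/\varepsilon$ and $\psi(u)<1/\varepsilon$, there is a vector $p$ with $\|p\|\le M$ such that

$$\psi(w)\le\psi(u)+p^T(w-u)+\frac M2\|w-u\|^2\quad\text{for all } w\in\mathbb R^m \tag{7}$$

and

$$(w,p)\in T_\varepsilon\quad\text{for all } w\in B(u,1/M). \tag{8}$$

Thus, within a large ball, $\psi$ rises from at most $\varepsilon$ on $K$ to at least $1/\varepsilon$ at distance $\varepsilon$ from $K$, and its slopes along the way pass the test. The definition does not involve $n$, $f$, $c$, or $X$.

If $\psi$ has a Lipschitz gradient, it is enough for (7) and (8) that

$$(u,\nabla\psi(u))\in T_\varepsilon\quad\text{whenever } \|u\|\le1/\varepsilon \text{ and } \psi(u)\le1/\varepsilon, \tag{9}$$

because these pairs form a compact subset of an open set.

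## 3. Necessary conditions come from penalty functions.

The idea of the proof is to look for the worst value function whose slopes all fail the test. If the test is necessary, that function must be small on $K$. On the other hand, it cannot be made any worse, and this forces it to be a penalty function.

We need the following standard stability property [16].

**LEMMA 3.1.** *Let $W$ and $V_i$, $i\in\mathbb N$, be bounded and upper semicontinuous, and suppose that $\limsup V_i(v_i)\le W(v)$ whenever $v_i\to v$. Assume that $u_i\to u$, $V_i(u_i)\to W(u)$, and $p\in\partial^+W(u)$. Then, for large $i$, there exist $v_i$ and $p_i\in\partial^+V_i(v_i)$ such that $(v_i,V_i(v_i),p_i)\to(u,W(u),p)$.*

*Proof.* Let $\chi$ correspond to $p$. After adding $\|\cdot-u\|^2$ to $\chi$, we may assume that $u$ is the unique maximizer of $W-\chi$ on a ball $D$ centered at $u$. Let $v_i$ maximize $V_i-\chi$ on $D$. Comparison with $u_i$ gives $\liminf(V_i-\chi)(v_i)\ge(W-\chi)(u)$. Hence every limit point of $\{v_i\}$ maximizes $W-\chi$ on $D$. It follows that $v_i\to u$ and $V_i(v_i)\to W(u)$. Take $p_i=\nabla\chi(v_i)$. ∎

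**THEOREM 3.2.** *For any residual $R$, the following statements are equivalent.*

(a) *$R$ is necessary.*

(b) *Every feasible problem (2) with linear $f$ and $c$ and compact $X$ has a global minimizer that satisfies the $R$-condition.*

(c) *For every $\varepsilon\in(0,1)$ there is an $\varepsilon$-penalty for $R$.*

*Proof.* Clearly, (a) implies (b).

The proof that (c) implies (a) is the usual penalty argument, as in [8, Theorem 3.3]. Let $x^*$ minimize $f$ over the feasible points of $B(x^*,\delta)$. Let $\varepsilon_k\to0$, let $\psi_k$ be an $\varepsilon_k$-penalty, and let $x^k$ minimize $f(x)+\|x-x^*\|^2+\psi_k(c(x))$ on $X\cap B(x^*,\delta)$. Then

$$f(x^k)+\|x^k-x^*\|^2+\psi_k(c(x^k))\le f(x^*)+\varepsilon_k. \tag{10}$$

Both $c(x^k)$ and $\psi_k(c(x^k))$ are bounded. So, for large $k$, there is $p^k$ satisfying (7) and (8) at $c(x^k)$. In particular, limit points of $\{x^k\}$ are feasible, and (10) gives $x^k\to x^*$. The point $x^k$ remains a minimizer when $\psi_k$ is replaced by its majorant (7). Therefore, for large $k$,

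$$-\nabla f(x^k)-\nabla c(x^k)p^k-2(x^k-x^*)\in N_X(x^k),$$

and Lemma 2.1 applies.

Now assume (b). Fix $\varepsilon$, and write $H=1/\varepsilon$ and $D=B(0,H+1)$. For $j\ge1$, let $O_j$ be the set of pairs $(u,p)$ whose norm is less than $j$ and whose distance to the complement of $T_\varepsilon$ exceeds $1/j$. These open sets increase to $T_\varepsilon$.

*Step 1: Maximal functions.* Let $\mathcal S_j$ be the family of upper semicontinuous functions $V:\mathbb R^m\to[0,H]$ that vanish outside $D$ and satisfy

$$V(u)>0,\ \ p\in\partial^+V(u)\quad\Longrightarrow\quad(u,p)\notin O_j. \tag{11}$$

It contains the zero function. Let $W_j$ be the upper semicontinuous envelope of the pointwise supremum of $\mathcal S_j$.

For each $u$ there exist $u_i\to u$ and $V_i\in\mathcal S_j$ with $V_i(u_i)\to W_j(u)$. Since $V_i\le W_j$, Lemma 3.1 applies. As the complement of $O_j$ is closed, $W_j$ satisfies (11). Thus $W_j$ is the largest element of $\mathcal S_j$.

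The functions $W_j$ decrease to an upper semicontinuous function $W$. If $v_j\to v$, then $\limsup W_j(v_j)\le W_l(v)$ for every $l$, so $\limsup W_j(v_j)\le W(v)$. Lemma 3.1, with $u_j=u$, now shows that $W$ satisfies (11) for all $j$. That is,

$$W(u)>0,\ \ p\in\partial^+W(u)\quad\Longrightarrow\quad(u,p)\notin T_\varepsilon. \tag{12}$$

*Step 2: $W$ vanishes on $K$.* Suppose that it does not, and consider

$$\text{Minimize } -z\ \text{ subject to } u\in K,\ \ (u,z)\in X:=\{(u,z)\mid u\in D,\ 0\le z\le W(u)\}.$$

The set $X$ is compact, and all global minimizers have $z>0$. By (b), there exist $(u^k,z^k)\in X$ converging to one of them, multipliers $\lambda^k$, and normals $(a^k,b_k)\in N_X(u^k,z^k)$ such that

$$\lambda^k+a^k\to0,\qquad b_k\to1,\qquad R(u^k,\lambda^k)\to0.$$

For large $k$ we have $z^k>0$, so $X$ coincides with the hypograph of $W$ near $(u^k,z^k)$. Since $b_k>0$, we must have $z^k=W(u^k)$. A vector $(-p,1)$ is a regular normal to the hypograph at $(u,W(u))$ exactly when $p\in\partial^+W(u)$ [23, Proposition 8.5 and Theorem 8.9]. Hence $p^k=-a^k/b_k\in\partial^+W(u^k)$. But $p^k-\lambda^k/b_k\to0$, so $(u^k,p^k)\in T_\varepsilon$ for large $k$. This contradicts (12).

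Consequently, the nested compact sets $\{u\in K\mid W_j(u)\ge\varepsilon\}$ have empty intersection. From now on we fix $j$ such that $W_j<\varepsilon$ on $K$. Let $\varphi$ be the lower semicontinuous envelope of $W_j$.

*Step 3: Slopes from below pass the test.* Let $\|v\|<H+1$ and $\varphi(v)<H$, and let $\chi$ be a $C^1$ function such that $\varphi-\chi$ has a local minimum at $v$. We claim that

$$(v,\nabla\chi(v))\in\overline{O_j}. \tag{13}$$

Suppose otherwise, normalize $\chi(v)=\varphi(v)$, and define

$$\chi_r(u)=\chi(u)-\|u-v\|^2+r^2/4 .$$

For small $r>0$ we have $B(v,r)\subset D$, and on this ball $\chi\le\varphi$, $\chi_r<H$, and $(u,\nabla\chi_r(u))\notin O_j$. Let $V=\max\{W_j,\chi_r\}$ on $B(v,r)$ and $V=W_j$ elsewhere. Then $V=W_j$ wherever $\|u-v\|\ge r/2$, and $V$ is upper semicontinuous.

If $V(u)=W_j(u)$, then $\partial^+V(u)\subset\partial^+W_j(u)$, because $V\ge W_j$. Otherwise $V(u)=\chi_r(u)$ and $V\ge\chi_r$ near $u$, so $\partial^+V(u)\subset\{\nabla\chi_r(u)\}$. Therefore $V\in\mathcal S_j$. By maximality, $\chi_r\le W_j$ on $B(v,r)$. This gives $\varphi(v)+r^2/4=\chi_r(v)\le\varphi(v)$, a contradiction.

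*Step 4: Regularization.* Choose $M\ge j$ such that $\sqrt{2H/M}+1/M<1/j$, and let

$$\psi(u)=\min_v\Big\{\varphi(v)+\frac M2\|u-v\|^2\Big\}.$$

This Moreau envelope is continuous, and $0\le\psi\le W_j$. Hence $\psi\le\varepsilon$ on $K$.

Assume that $\|u\|\le H$ and $\psi(u)<H$. Let $v$ attain the minimum, and put $p=M(u-v)$. Then $\varphi(v)<H$ and $\|u-v\|<\sqrt{2H/M}<1$. By (13), applied to $\chi=-\frac M2\|u-\cdot\|^2$, we have $(v,p)\in\overline{O_j}$. This gives $\|p\|\le M$ and, by the choice of $M$, also (8). Finally, expanding the square in $\psi(w)\le\varphi(v)+\frac M2\|w-v\|^2$ gives (7). ∎

## 4. Residuals that are convex in the multiplier.

We call a residual *convex* if $R(u,\cdot)$ is finite and convex for every $u$, and $R(u,0)=0$ for $u\in K$. For these residuals, necessity can be checked without reference to optimization problems. Define

$$F(u)=\{v\in\mathbb R^m\mid\lambda^Tv\le1+R(u,\lambda)\text{ for all }\lambda\}. \tag{14}$$

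The sets $F(u)$ are convex and contain $0$. By upper semicontinuity of $R$, the map $F$ has closed graph and is bounded on bounded sets.

A *trajectory* is an absolutely continuous curve with $\gamma'\in F(\gamma)$ almost everywhere. We say that $K$ is *invariant* if every trajectory that starts in $K$ stays in $K$.

We say that $R$ is *Lipschitz on $Q$* if there is $L$ such that

$$|R(u,\lambda)-R(w,\lambda)|\le L(1+\|\lambda\|)\|u-w\|\quad\text{for all } u,w\in Q,\ \lambda\in\mathbb R^m. \tag{15}$$

**LEMMA 4.1.** *Let $R$ be a convex residual.*

(i) *If $\lambda^Tv\le1$ for all $v\in F(u)$, then $R(u,\lambda)\le1+R(u,0)$.*

(ii) *If $R$ is Lipschitz on a compact set $Q$, then $F$ is Lipschitz on $Q$ in the Hausdorff distance.*

*Proof.* (i) Let $w$ be a subgradient of $R(u,\cdot)$ at $\lambda$, and put $\beta=\lambda^Tw-R(u,\lambda)$. Then $\mu^Tw\le\beta+R(u,\mu)$ for all $\mu$. Hence $\beta\ge-R(u,0)$ and $w/\max\{1,\beta\}\in F(u)$. The hypothesis gives $\beta+R(u,\lambda)\le\max\{1,\beta\}$, and (i) follows.

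(ii) Let $u,w\in Q$, $v\in F(u)$, and $s=L\|u-w\|$. By (15),

$$\inf_\lambda\ \max_{\|e\|\le s}\ \{1+s+R(w,\lambda)-\lambda^T(v-e)\}\ge0.$$

By the minimax theorem, one vector $e$ with $\|e\|\le s$ makes the expression in braces nonnegative for all $\lambda$. Then $(v-e)/(1+s)\in F(w)$, so $\operatorname{dist}(v,F(w))\le s(1+\|v\|)$. ∎

**THEOREM 4.2.** *A convex residual is necessary if and only if $K$ is invariant. In that case its $\varepsilon$-penalties can be chosen of class $C^\infty$.*

*Proof.* Let $R$ be necessary, and let $\gamma:[0,\tau]\to\mathbb R^m$ be a trajectory with $\gamma(0)\in K$. Its speed is bounded by some $C$. Take $\varepsilon$ so small that $\|\gamma\|\le1/\varepsilon$ and $1+(4+C)\tau<1/\varepsilon$. Let $\psi$ be an $\varepsilon$-penalty given by Theorem 3.2.

As long as $\psi\circ\gamma<1/\varepsilon$, this function is Lipschitz by (7). Moreover, by (6), (7), and (14), almost everywhere

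$$(\psi\circ\gamma)'\le p^T\gamma'\le(1+\varepsilon)^2+\varepsilon C\le4+C.$$

So $\psi\circ\gamma$ never reaches $1/\varepsilon$, and $\operatorname{dist}(\gamma,K)<\varepsilon$ on $[0,\tau]$. Since $\varepsilon$ is arbitrarily small, $K$ is invariant.

Conversely, assume invariance. Fix $\varepsilon$, put $H=1/\varepsilon$, and let $D\supset B(0,H+2)$ be a closed ball that meets $K$. By semicontinuity, there is $\eta\in(0,\varepsilon)$ such that $R(u,0)<\varepsilon/2$ whenever $\|u\|\le H$ and $\operatorname{dist}(u,K)<\eta$.

For $u\in D$, let $\theta_j(u)$ be the infimum of the durations of absolutely continuous curves in $D$ that go from $K$ to $u$ and satisfy

$$\operatorname{dist}\big((\gamma,\gamma'),\operatorname{graph}F\big)\le1/j\quad\text{almost everywhere}. \tag{16}$$

Segments traveled at speed $1/j$ are allowed, because $0\in F(u)$. Hence $\theta_j$ is $j$-Lipschitz. It vanishes on $K\cap D$.

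For some $j$,

$$\theta_j(u)>2H/\varepsilon+1\quad\text{whenever } u\in D \text{ and } \operatorname{dist}(u,K)\ge\eta. \tag{17}$$

Otherwise, for every $j$, a curve satisfying (16) would go from $K$ to distance at least $\eta$ in time at most $2H/\varepsilon+2$. Extend these curves as constants to a common interval. They are uniformly Lipschitz, so a subsequence converges uniformly. For a locally bounded map with closed graph and convex values, such a limit of approximate trajectories is a trajectory [9, Chapter 1, section 4, Theorem 1]. This contradicts invariance.

Fix such a $j$. Let $\theta$ be the convolution of $\theta_j$ with a smooth probability density supported in $B(0,1/(2j))$. On $B(0,H+1)$ it is smooth, and $|\theta-\theta_j|\le1/2$.

Let $\|u\|\le H$ and $v\in F(u)$. If $\|w-u\|\le1/(2j)$, $s>0$, and $s\|v\|\le1/(2j)$, the segment from $w$ to $w+sv$ with velocity $v$ satisfies (16). So $\theta_j(w+sv)\le\theta_j(w)+s$. Averaging in $w$ and letting $s\to0$, we get $\nabla\theta(u)^Tv\le1$. By Lemma 4.1(i) and convexity,

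$$R\big(u,\tfrac\varepsilon2\nabla\theta(u)\big)\le\tfrac\varepsilon2+R(u,0). \tag{18}$$

Let $\psi$ be $\frac\varepsilon2\theta$ times a smooth cutoff with values in $[0,1]$ that equals $1$ near $B(0,H)$ and is supported in $B(0,H+1)$. Then $\psi\le\varepsilon$ on $K$. If $\|u\|\le H$ and $\psi(u)\le H$, then (17) gives $\operatorname{dist}(u,K)<\eta$, and (18) gives $R(u,\nabla\psi(u))<\varepsilon$. Thus (9) holds, and $R$ is necessary by Theorem 3.2. ∎

We now remove the lower-level sets from the hypothesis.

**THEOREM 4.3.** *Let $R$ be a convex residual that is Lipschitz on every compact set disjoint from $K$. Assume that the $R$-condition holds at the local minimizers of all problems (2) with $n=1$ and $X=\mathbb R$. Then $R$ is necessary and has $C^\infty$ $\varepsilon$-penalties for all $\varepsilon\in(0,1)$.*

*Proof.* By Theorem 4.2, it suffices to prove invariance. If it fails, then by starting at the last time in $K$ we obtain a trajectory with $\gamma(0)\in K$ and $\gamma(t)\notin K$ for $t\in(0,\tau]$. We first replace it by one that is $C^1$ for $t>0$.

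For $i\ge1$, let $J_i=[2^{-i}\tau,2^{1-i}\tau]$, and let $r_i$ be half the minimum of $\operatorname{dist}(\gamma,K)$ on $[2^{-i}\tau,\tau]$. By Lemma 4.1(ii), there are $L_1\le L_2\le\cdots$ such that $F$ is $L_i$-Lipschitz on the closed $r_i$-neighborhood of $\gamma(J_i)$. Choose a continuous function $a:(0,\tau]\to\mathbb R^m$ with

$$\int_{J_i}\|a-\gamma'\|\,dt\le2^{-i-1}r_ie^{-\tau L_i}\quad\text{for all } i.$$

The equation $u'=P_{F(u)}(a(t))$ has a continuous right-hand side for $u\notin K$. Let $u_j$ be a solution that agrees with $\gamma$ at time $2^{-j}\tau$. For almost all $t\in J_i$, as long as $\|u_j-\gamma\|\le r_i$,

$$\|u_j'-\gamma'\|\le\|a-\gamma'\|+\operatorname{dist}(\gamma',F(u_j))\le\|a-\gamma'\|+L_i\|u_j-\gamma\|.$$

Gronwall's inequality gives

$$\|u_j-\gamma\|\le\sum_{l=i}^j2^{-l-1}r_l\le r_i/2\quad\text{on } J_i,\ \ i\le j.$$

Therefore $u_j$ continues up to time $\tau$. The speeds are uniformly bounded, so a subsequence converges locally uniformly on $(0,\tau]$ to a $C^1$ solution $u$. It has bounded speed, avoids $K$, and tends to $\gamma(0)$ as $t\to0$.

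Define $f(x)=-x$. Let $c(x)=\gamma(0)$ for $x\le0$ and $c(x)=u(x^2)$ for $0<x\le\sqrt\tau$, continued along its tangent. Then $c$ is $C^1$, and $0$ is a local minimizer of (2) with $X=\mathbb R$. By (14), for all $x$ near $0$ and all $\lambda$,

$$f'(x)+\lambda^Tc'(x)\le-1+2x_+\big(1+R(c(x),\lambda)\big). \tag{19}$$

So (4) cannot hold at $0$, contrary to the hypothesis. ∎

**Counterexample.** The Lipschitz assumption cannot be omitted. Therefore, the lower-level sets in Theorem 3.2 cannot be omitted for general residuals either.

Let $K=\{0\}\subset\mathbb R^2$. Let $\Gamma$ be the graph of a $1$-Lipschitz function $G:[0,1]\to\mathbb R$ with $G(0)=0$ that is $C^1$ on no interval. Put $R(u,\lambda)=\|\lambda\|$ for $u\in\Gamma$ and $R(u,\lambda)=0$ otherwise. A trajectory leaves $K$ along $\Gamma$, so this convex residual is not necessary.

However, let $x^*$ be a local minimizer of a problem with $X=\mathbb R^n$. Suppose first that $c$ maps a ball around $x^*$ into $\Gamma$. Then $c_2=G\circ c_1$, which forces $\nabla c_1=0$ on the ball. Thus $c\equiv0$ there and $\nabla f(x^*)=0$, so (4) holds with $\lambda^k=0$.

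Otherwise, there are $y^k\to x^*$ with $c(y^k)\notin\Gamma$. Minimize $f(x)+\|x-x^*\|^2$ over a small fixed ball around $x^*$ subject to $c(x)=c(y^k)$. The minimizers converge to $x^*$, and for large $k$ each satisfies AKKT for its own problem [4]. Since $R=0$ off the closed set $\Gamma$, a diagonal sequence satisfies (4).

## 5. Strength of sequential optimality conditions.

Equivalent formulations of the KKT system give different sequential conditions [8]. Our first corollary says that all convex Lipschitz formulations give legitimate ones.

**COROLLARY 5.1.** *Let $K$ be convex, and let $R$ be a convex residual that is Lipschitz on every compact set. Then $R$ is necessary if and only if $R(u,\lambda)=0$ for all $u\in K$ and $\lambda\in N_K(u)$.*

*Proof.* Let $R$ be necessary and $\lambda\in N_K(u)$. Then $u$ minimizes $-\lambda^Tx$ subject to $c(x)=x\in K$, with $X=\mathbb R^m$. In (4) we have $\lambda^k\to\lambda$, so $R(u,\lambda)=0$ by continuity.

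Conversely, let $\gamma$ be a trajectory and $d=\operatorname{dist}(\gamma,K)$. Where $d>0$, put $e=(\gamma-P_K(\gamma))/d$. For almost all such times and all $s>0$,

$$sd'=se^T\gamma'\le1+R(\gamma,se)\le1+L(1+s)d.$$

Letting $s\to\infty$ gives $d'\le Ld$. Hence $K$ is invariant. ∎

This covers CAKKT and its trace and Jordan product versions for conic constraints [3, 6]. Without the Lipschitz property at $K$ one can go further, up to an exact threshold. The sufficiency part below is related to the weighted variational principle of [25].

**COROLLARY 5.2.** *Let $K$ be given by (3), and let $\omega$ be a weight. Then $R_\omega$ is necessary if and only if*

$$\int_0^1\frac{dt}{\omega(t)}=\infty. \tag{20}$$

*If (20) fails, the $R_\omega$-condition fails at a local minimizer of a problem with $n=1$ and $X=\mathbb R$.*

*Proof.* Along a trajectory, the violation $d$ of each constraint satisfies $d'\le\omega(d)$. Growing from $0$ to $d_0>0$ therefore takes time at least $\int_0^{d_0}dt/\omega(t)$. So (20) implies invariance.

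If (20) fails, let $d$ be the local inverse of $s\mapsto\int_0^sdt/\omega(t)$. Then $(d,0,\dots,0)^T$ is a $C^1$ trajectory that leaves $K$, and the construction leading to (19) applies. ∎

We next show that the search for ever stronger conditions cannot end.

**THEOREM 5.3.** *Let $K=\{0\}\subset\mathbb R^m$ with $m\ge2$, and let $R$ be necessary. There exist a necessary residual $R'$ and a unit vector $a\in\mathbb R^m$ such that, in the problem*

$$\text{Minimize } -z-\sqrt3\,a^Ty\ \text{ subject to } (\|y\|^2+z^2)\,y=0,\qquad(y,z)\in\mathbb R^m\times\mathbb R, \tag{21}$$

*the origin satisfies the $R$-condition but not the $R'$-condition.*

The feasible set of (21) is the $z$-axis, so the origin is not even stationary on it.

*Proof.* Write $q=\|y\|^2+z^2$. The Lagrangian gradient of (21) is

$$\big(q\lambda+2(\lambda^Ty)y-\sqrt3\,a,\ \ 2z\lambda^Ty-1\big). \tag{22}$$

Let $\psi_k$ be $\varepsilon_k$-penalties for $R$, with $\varepsilon_k\to0$. Put $C=4^{2/3}\sqrt3/2$, and let $u^k$ minimize $\psi_k(u)-C\|u\|^{1/3}$ on $B(0,1)$. Then $\psi_k(u^k)\le1+C$. So, for large $k$, some $p^k$ satisfies (7) and (8) at $u^k$, and $\|u^k\|<\varepsilon_k$.

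The point $u^k$ is still a minimizer when $\psi_k$ is replaced by its majorant (7). Hence $u^k\ne0$, and $p^k$ is the gradient of $C\|u\|^{1/3}$ at $u^k$. Writing $u^k=4t_k^3a^k$ with $t_k>0$ and $\|a^k\|=1$, we find

$$p^k=a^k/(2\sqrt3\,t_k^2).$$

Pass to a subsequence along which $a^k$ converges, and call the limit $a$. At $(y,z)=(t_ka^k,\sqrt3\,t_k)$ the constraint value is $u^k$. With $\lambda=p^k$, the vector (22) equals $(\sqrt3(a^k-a),0)$. By Lemma 2.1, the origin satisfies the $R$-condition.

Choose a symmetric positive definite matrix $A$ of which $a$ is not an eigenvector, and define

$$R'(u,\lambda)=\inf_{\rho\ge0}\|\lambda-\rho Au\|.$$

This residual is necessary, because $\frac\rho2u^TAu$ satisfies (9) for large $\rho$.

Consider any sequence with $(y,z)\to0$ along which (22) tends to zero. Eventually $y\ne0$. Put $e=y/\|y\|$, $s=z/\|y\|$, and $\sigma=\|y\|\lambda^Ty$. Then

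$$2s\sigma\to1,\qquad q\lambda+2\sigma e\to\sqrt3\,a,\qquad q\lambda^Te=(1+s^2)\sigma.$$

It follows that $(3+s^2)\sigma-\sqrt3\,a^Te\to0$, so $\sigma$ is bounded. Since $(3+s^2)|\sigma|\ge2\sqrt3|s\sigma|\to\sqrt3$, we also get $|a^Te|\to1$. Thus the component of $q\lambda$ orthogonal to $a$ tends to zero, while $|q\lambda^Te|\ge2|s\sigma|\to1$.

Consequently $\|\lambda\|\to\infty$, and the lines spanned by $\lambda$ and by $qy$ both converge to the line spanned by $a$. Since $Aa$ is not on that line, $R'(qy,\lambda)\to\infty$. ∎

## 6. An algorithm that attains any necessary condition.

In this section we assume that $f$ and $c$ are bounded on $X$. We also assume that, on the convex hull of $X$, $\|\nabla c\|\le L$ and both $\nabla f$ and $\nabla c$ are $L$-Lipschitz, with $L>0$. This holds, for example, if $X$ is compact and the data are $C^2$. Put $\Delta=\sup_Xf-\inf_Xf$.

**Algorithm 6.1.** Let $R$ be necessary. Choose $\varepsilon_k\downarrow0$ with $1/\varepsilon_k>\max\{\Delta+1,\sup_X\|c\|\}$. Let $\psi_k$ be an $\varepsilon_k$-penalty for $R$ with constant $M_k$, and put $\Lambda_k=L+M_kL+M_kL^2$. For $k=1,2,\dots$, compute $x^k$ as follows.

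1. Take $y\in X$ with $\psi_k(c(y))\le1$. Any feasible point qualifies.
2. Take $p$ with $\|p\|\le M_k$ satisfying (7) and (8) at $c(y)$, and compute
$$g=\nabla f(y)+\nabla c(y)p,\qquad y^+=P_X\big(y-g/(2\Lambda_k)\big).$$
3. If $\|y^+-y\|\le\varepsilon_k/(3\Lambda_k)$, set $x^k=y^+$. Otherwise replace $y$ by $y^+$ and return to step 2.

**THEOREM 6.1.** *Under the assumptions above, if (2) is feasible, iteration $k$ ends after at most $1+18\Lambda_k(\Delta+1)/\varepsilon_k^2$ projections. Every limit point of $\{x^k\}$ is feasible and satisfies the $R$-condition.*

*Proof.* We omit the index $k$ on $\psi,M,\Lambda,\varepsilon$. Put $\Phi=f+\psi\circ c$ and $d=y^+-y$. The definition of the projection gives $g^Td+\Lambda\|d\|^2\le0$. By (7),

$$\Phi(y^+)\le\Phi(y)+g^Td+\frac\Lambda2\|d\|^2\le\Phi(y)-\frac\Lambda2\|d\|^2. \tag{23}$$

Hence $\psi(c(y))\le\Delta+1<1/\varepsilon$ throughout, and step 2 is well defined. Each step but the last decreases $\Phi$ by more than $\varepsilon^2/(18\Lambda)$, and the total decrease is at most $\Delta+1$. This proves the bound.

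At the last step, $\nu=-g-2\Lambda d$ belongs to $N_X(x^k)$, and

$$\|\nabla f(x^k)+\nabla c(x^k)p+\nu\|\le3\Lambda\|d\|\le\varepsilon.$$

Moreover, $\|c(x^k)-c(y)\|\le L\|d\|\le1/M$, so $(c(x^k),p)\in T_\varepsilon$ by (8). Lemma 2.1 completes the proof. ∎

**Remarks.**

- No constraint qualification is used. Neither is the generalized Łojasiewicz inequality assumed in [8, Theorem 5.1]. That theorem, however, does not need a feasible start.
- Suppose that some algorithm, on every problem of this section and from every feasible start, has a limit point that satisfies the $R$-condition and is no worse than the start. Starting it at a global minimizer proves statement (b) of Theorem 3.2. Thus Algorithm 6.1 matches every guarantee of this kind.
- The constants $M_k$ are independent of the problem and of its dimension. In general, Theorem 3.2 proves only that $\psi_k$ exists, and $M_k$ may be very large.

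## 7. The cost of complementarity.

Let $X=\mathbb R^n$, let $K$ be given by (3), and let $\omega$ be a weight satisfying (20). Given positive tolerances with $\varepsilon_{feas}\le1$, we say that $x$ *passes* if there is $\lambda$, with $\lambda_i\ge0$ for $i\in I$, such that

$$\operatorname{dist}(c(x),K)\le\varepsilon_{feas},\quad\|\nabla f(x)+\nabla c(x)\lambda\|\le\varepsilon_{opt},\quad\max_i\omega(|c_i(x)|)|\lambda_i|\le\varepsilon_{mult}. \tag{24}$$

For $\omega(t)=t$ this is the CAKKT stopping test proposed in [8]. For $s>0$, define $\delta(s)\in(0,\varepsilon_{feas})$ by

$$\varepsilon_{mult}\int_{\delta(s)}^{\varepsilon_{feas}}\frac{dt}{\omega(t)}=s. \tag{25}$$

For these tests the penalty function is explicit.

**THEOREM 7.1.** *Assume that $\|\nabla c\|\le L$, that $\nabla f$ and $\nabla c$ are $L$-Lipschitz on $\mathbb R^n$, and that $x^0$ is feasible with $f(x^0)-\inf_{\mathbb R^n} f<H$. Define*

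$$M=\frac{2H}{\delta(H)^2},\qquad\Lambda=L+ML+ML^2,\qquad\Psi(t)=\int_0^t\min\Big\{Ms,\frac{\varepsilon_{mult}}{\omega(s)}\Big\}\,ds.$$

*Then the gradient method with step $1/\Lambda$, applied from $x^0$ to $f(x)+\Psi(\operatorname{dist}(c(x),K))$, finds a point that passes in at most $2\Lambda H/\varepsilon_{opt}^2$ steps.*

*Proof.* If the minimum in the integrand equals $Ms$ on $(0,\delta(H)]$, then $\Psi(\delta(H))=H$. Otherwise it equals $\varepsilon_{mult}/\omega(s)$ for all $s\ge\delta(H)$. In both cases $\Psi(\varepsilon_{feas})\ge H$.

Put $d(u)=\operatorname{dist}(u,K)$ and $\psi=\Psi\circ d$. Then

$$p=\nabla\psi(u)=\rho\,(u-P_K(u)),\qquad\rho=\min\Big\{M,\frac{\varepsilon_{mult}}{d(u)\,\omega(d(u))}\Big\},$$

with $\rho=M$ on $K$. Since $\Psi'(t)/t$ is nonincreasing, $\Psi$ is a concave function of $t^2$. Hence

$$\psi(w)\le\psi(u)+\frac\rho2\big(\|w-P_K(u)\|^2-d(u)^2\big),$$

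which implies (7). If $\psi(u)<H$, then $d(u)<\varepsilon_{feas}\le1$ and $\|p\|\le M$.

As in (23), a step with gradient $g$ now decreases $f+\psi\circ c$ by at least $\|g\|^2/(2\Lambda)$. By induction, $\psi(c(x))<H$ at every iterate. Since the total decrease is less than $H$, we reach $\|g\|\le\varepsilon_{opt}$ within the stated number of steps.

Take $\lambda=p$. It has the right signs and vanishes for satisfied constraints. For the others, $\omega(|u_i|)|p_i|\le\omega(d(u))\rho\,d(u)\le\varepsilon_{mult}$. ∎

We now show that the dependence on (25) cannot be avoided. A *method* produces points $x^1,x^2,\dots$, including any point that it returns. Each point is a measurable function of a random seed and of the values of $f$, $c$, and all their derivatives at the previous points.

**THEOREM 7.2.** *For every integer $r\ge2$ there is a constant $C_r$ with the following property. Let a weight satisfying (20), tolerances with $\varepsilon_{feas}\le1$ and $\varepsilon_{opt}<1/2$, and a method be given. Then there exist $C^\infty$ functions $f,c:\mathbb R^2\to\mathbb R$ such that*

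- *$c(0)=0$, $f(0)-\inf f<C_r$, and all partial derivatives of $f$ and $c$ of orders $1,\dots,r$ are bounded by $C_r$;*
- *with probability at least $1/2$, none of the first $\lfloor\delta(1)^{-1/(2r)}/C_r\rfloor$ points of the method passes.*

*This holds both for the constraint $c(x)=0$ and for the constraint $c(x)\le0$.*

*Proof.* Write $x=(y,z)$ and $\delta=\delta(1)$. Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and let $A=\max\chi'\ge1$. The constraint will be a slowly rising background with a narrow random channel cut into it.

*Step 1: The background.* Put $u_i=2^i\delta$. Define $b(z)=u_1$ for $z\le2$. Then, successively for each $i\ge1$ with $u_i\le\varepsilon_{feas}$, let $b$ rise from $u_i$ to $u_{i+1}$ as a rescaled copy of $\chi$, on an interval of length

$$\ell_i=\frac{2A\varepsilon_{mult}u_i}{\omega(u_i)}+u_i^{1/r}.$$

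After the last rise, $b$ is constant and exceeds $\varepsilon_{feas}$. The first term of $\ell_i$ ensures that

$$0\le b'\le\frac{\omega(b)}{2\varepsilon_{mult}}. \tag{26}$$

The second term bounds the derivatives of $b$ up to order $r$ by a constant depending only on $r$.

Since $u_i/\omega(u_i)\le2\int_{u_{i-1}}^{u_i}dt/\omega(t)$, (25) shows that all the rises are completed before

$$Z=2+4A+(1-2^{-1/r})^{-1}.$$

Let $f$ be a fixed smooth function of $z$ that equals $-z$ for $z\le Z$ and is constant for $z\ge Z+1$.

*Step 2: The channel.* Put $w=\delta^{1/r}$ and $N=\lfloor(8Aw)^{-1/2}\rfloor$. We will take $C_r\ge\sqrt{8A}$, so we may assume that $N\ge1$. Let $a_0=0$, and let $a_1,\dots,a_N$ be independent and uniform on $[0,1/(AN)]$. Define

$$\phi(z)=a_{i-1}+(a_i-a_{i-1})\,\chi(N|z|-i+1)\quad\text{for }\frac{i-1}N\le|z|\le\frac iN,\ \ 1\le i\le N,$$

and $\phi(z)=a_N$ for $|z|\ge1$. This function is smooth, and $|\phi'|\le1$. Set

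$$c(y,z)=b(z)-2\delta\,\big[1-\chi(|z|-1)\big]\Big[1-\chi\Big(\frac{|y-\phi(z)|}{w}\Big)\Big].$$

Because $\chi$ is flat at $0$, $c$ is smooth. Also, $c\ge0$ and $c(0)=0$.

Since $N\le1/w$, the derivatives of order $k\ge1$ of $(y-\phi(z))/w$ are $O(w^{-k})$. So those of $c-b$ are $O(\delta w^{-k})$, which is $O(1)$ for $k\le r$. This proves the first assertion. Outside the channel $\{|y-\phi(z)|\le w\}$, $c$ coincides locally with $b$.

*Step 3: The points that pass.* We claim that every point that passes lies in

$$\Omega=\{(y,z)\mid|z|>1,\ |y-a_N|\le w\}.$$

Such a point has $z\le Z$, so $\nabla f=(0,-1)^T$ there.

If $|z|\le1$, the vector $e=(\phi'(z),1)^T$ satisfies $\nabla c^Te=0$, $\nabla f^Te=-1$, and $\|e\|\le\sqrt2$. Hence $\|\nabla f+\lambda\nabla c\|\ge1/\sqrt2$ for every $\lambda$.

If $|z|>1$ and $|y-a_N|>w$, then $c=b$ near the point. By (24) and (26), $|\lambda b'|\le1/2$, and so $\|\nabla f+\lambda\nabla c\|\ge1/2$.

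Both cases contradict $\varepsilon_{opt}<1/2$, which proves the claim.

*Step 4: The channel must be followed.* Define the index of $(y,z)$ as $\lceil N|z|\rceil$ if $|z|\le1$, and as $N+1$ otherwise. At a point of index $i\le N$, the value and all derivatives of $c$ are determined by $a_0,\dots,a_i$.

Consider an auxiliary run of the method with the same seed. At its $k$th point, $k\le N$, it receives the true data if the index is at most $k$, and the data of $(f,b)$ otherwise. By induction, its $k$th point depends only on the seed and on $a_1,\dots,a_{k-1}$.

Suppose that this point has index $i>k$. Then $\phi(z)$ is a convex combination of $a_{i-1}$ and $a_i$, or equals $a_N$. These variables are independent of the point, and one of them has coefficient at least $1/2$. So the conditional density of $\phi(z)$ is at most $2AN$, and the point lies in the channel with conditional probability at most $4ANw$.

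The probability that this happens for some $k\le N$ is at most $4AN^2w\le1/2$. When it does not happen, every answer in the auxiliary run is true, so the two runs coincide. None of their first $N$ points then belongs to $\Omega$, because the points of $\Omega$ have index $N+1$ and lie in the channel.

By averaging, some fixed choice of $a_1,\dots,a_N$ gives the same probability bound over the seed alone. ∎

The problems of Theorem 7.2 satisfy the hypotheses of Theorem 7.1 with $L$ and $H$ depending only on $r$. On this class, with $\varepsilon_{feas}$ and $\varepsilon_{opt}<1/2$ fixed and $\varepsilon=\varepsilon_{mult}\to0$, the two theorems give the following worst-case costs.

| Weight $\omega(t)$ on $(0,1]$ | Evaluations needed by the best method |
|---|---|
| $t^{1+\alpha}$, $\alpha>0$ | $\varepsilon^{-\Theta(1)}$ |
| $t$ (CAKKT) | $\exp(\Theta(1/\varepsilon))$ |
| $t\log(e/t)$ | $\exp\exp(\Theta(1/\varepsilon))$ |

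For comparison, the proof of Theorem 7.1 with $\Psi(t)=Ht^2/\varepsilon_{feas}^2$ meets the AKKT test in $O(\varepsilon_{feas}^{-2}\varepsilon_{opt}^{-2})$ steps.

## 8. Conclusions.

Penalty functions have been the customary tool for proving that a sequential condition is necessary. Within the class studied here, they account for every necessary condition. A proposed test either comes from penalty functions, and then a simple algorithm attains it, or it rejects all the solutions of some problem (2). For convex residuals, the invariance of $K$ under (14) decides between these two cases.

Strength can be expensive. Among the weights $t^\beta$, those with $\beta<1$ do not give necessary conditions, and those with $\beta>1$ can be met at polynomial cost. The CAKKT condition of [8] lies exactly between them: it is necessary, but its worst-case cost is exponential. This does not rule out good practical behavior. In particular, the problems of Theorem 7.2 are smooth but not analytic.

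Our characterization does not cover second-order tests or tests that use the constraint Jacobian other than through the Lagrangian gradient. Nor does it describe the nonconvex residuals that are necessary only when $X=\mathbb R^n$. These cases remain open.
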